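\documentclass[a4paper,reqno,10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EW}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\eul}{\mathrm{e}}
\newcommand{\ind}{\mathbbm{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title[Multilinear chaos without second moments]{An invariance principle for multilinear chaos without second moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that a multilinear polynomial of bounded degree in independent symmetric random variables is close in law to a Gaussian chaos under a self-normalized Lindeberg condition, with a dimension-free error bound. No moments are assumed. The Gaussian chaos has new coefficients, which we identify. The condition is also necessary for a low-influence approximation which persists under bounded multipliers of the coefficients. The approximation extends to centered i.i.d.\ variables in the domain of attraction of the normal law whenever the new coefficients have small influences. For Pareto-type moment growth at index $2$, and influences below every negative power of the logarithm of the dimension, we compute these coefficients in terms of volumes of polytopes.
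\end{abstract}

\maketitle

\section{Introduction}

Let $X=(X_1,\ldots,X_n)$ have independent components, and consider a multilinear polynomial (or chaos)
\begin{equation}\label{eq:f}
f(X)=\sum_S a_SX_S,\qquad X_S:=\prod_{i\in S}X_i,
\end{equation}
where $S$ runs over the non-empty subsets of $[n]:=\{1,\ldots,n\}$ with at most $d$ elements. If the $X_i$ have mean $0$, variance $1$ and bounded third moments, the law of $f(X)$ is described by the invariance principle of Rotar' \cite{rotar} and Mossel, O'Donnell and Oleszkiewicz \cite{moo}. It is close to the law of $f(G)$ for a standard Gaussian vector $G$, provided that $\sum_Sa_S^2=1$ and the maximal influence
\[
\tau(f):=\max_i\sum_{S\ni i}a_S^2
\]
is small. Refinements and consequences can be found in \cite{goetze-tikhomirov,npr,bally-caramellino,hmp}, always under the assumption of at least two moments.

For $d=1$, it has been known since the work of L\'evy, Feller, Khintchine and Raikov that moments are not the point, cf.\ \cite{gnedenko-kolmogorov}. A sum of independent symmetric variables is nearly Gaussian as soon as its largest term is negligible compared to the root of the sum of squares, and an infinite variance merely changes the normalization. For $d\ge2$, this is not all that changes. Let $X_i,X_i'$ be independent and symmetric with $\PP(|X_i|\ge t)=\PP(|X_i'|\ge t)=t^{-2}$ for $t\ge1$, and set
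\begin{equation}\label{eq:example}
f=\frac1{\sqrt n}\sum_{i=1}^nX_iX_i'+\frac1n\sum_{i\ne j}X_iX_j'.
\end{equation}
With Gaussian entries, $f$ tends to $G_0+G_1G_2$ in law. With the Pareto entries, we will see that $f/\log n$ tends to $G_0/\sqrt2+G_1G_2$, a law of a different type. So the limit is still a Gaussian chaos, but the monomials have been reweighted. The weights do not factorize over the variables, and hence they cannot be produced by truncating each variable separately.

In this note, we determine the weights in general. With $Q:=\sum_Sa_S^2X_S^2$ and $0/0:=0$, the correct Gaussian chaos is
\begin{equation}\label{eq:g}
g(G)=\sum_Sb_SG_S,\qquad b_S:=\sgn(a_S)\Big(\EW\Big[\frac{a_S^2X_S^2}{Q}\Big]\Big)^{1/2}.
\end{equation}
In Section 2, we prove for arbitrary independent symmetric variables that $f(X)/\sqrt Q$ is close in law to $g(G)$ if, with high probability, $Q>0$ and no single variable is involved in a noticeable share of $Q$. We also prove a converse, and a version for centered variables. In Section 3, we apply this to i.i.d.\ variables attracted to the normal law. If their moments grow like $2/(2-p)$ as $p\uparrow2$ and the influences are small enough, $b_S^2/a_S^2$ turns out to be asymptotically proportional to the volume of a polytope determined by $f$.

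Our starting point is the work of Buterus and Sambale \cite{buterus-sambale}. They relate moment growth of order $(\alpha-p)^{-1}$ to logarithmic growth of truncated moments, and for $\alpha>2$ they derive $L^p$ and tail bounds for chaos in Pareto-type variables. They also observe that finitely many moments do not seem to reveal a Gaussian regime. Our results describe this regime in the central range. At the boundary value $\alpha=2$, they give the exact logarithmic factors and the asymptotics of the $L^p$ norms, $p<2$, for chaos with small influences.

For sums, self-normalization is a classical substitute for moment assumptions, cf.\ \cite{ggm} and, for triangular arrays, \cite{llssx}. For polynomials with infinite variance, limit theorems are known for special coefficients, such as sample covariances \cite{davis-resnick} and symmetric polynomials \cite{avram-taqqu}, and for discretized kernels with tail index in $(1,2)$ \cite{gomez}. We are not aware of an earlier Gaussian invariance principle for general coefficients without second moments.

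\section{Gaussian approximation}

\subsection{Results}

We keep the notation \eqref{eq:f} and \eqref{eq:g}, and write $C_d$ for constants which depend on $d$ only. For $\emptyset\ne W\subseteq[n]$, let $Q_W:=\sum_{S\supseteq W}a_S^2X_S^2$ and $Q_i:=Q_{\{i\}}$. The role of the Lindeberg ratio is played by
\[
\delta:=\PP(Q=0)+\sum_{i=1}^n\EW\big[(Q_i/Q)^2\big].
\]
Since $\sum_iQ_i\le dQ$, we have $\delta\to0$ if and only if $\PP(Q=0)\to0$ and $\max_iQ_i/Q\to0$ in probability. Moreover, $1-\delta\le\sum_Sb_S^2\le1$ and $\tau(g)\le\sqrt\delta$.

A \emph{multiplier} is a family $\theta=(\theta_S)$ of numbers in $[-1,1]$, and $f_\theta$ denotes the polynomial with coefficients $\theta_Sa_S$. We compare laws by
\[
\zeta(Z,Z'):=\sup\big\{|\EW[\varphi(Z)]-\EW[\varphi(Z')]|\colon\varphi\in C^3(\mathbb R),\ |\varphi'|,|\varphi''|,|\varphi'''|\le1\big\}.
\]

\begin{theorem}\label{thm:main}
Let $X_1,\ldots,X_n$ be independent, and let $\theta$ be any multiplier.
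\begin{enumerate}[label=(\alph*)]
\item If the $X_i$ are symmetric, then
\[
\zeta\big(f_\theta(X)/\sqrt Q,\,g_\theta(G)\big)\le C_d\,\delta^{1/4}.
\]
\item If the $X_i$ are integrable and centered, then for any $\sigma>0$,
\[
\zeta\big(f_\theta(X)/\sigma,\,g_\theta(G)\big)\le C_d\big(\delta^{1/4}+\EW|\sqrt Q/\sigma-1|\big).
\]
\end{enumerate}
\end{theorem}

By the Carbery--Wright inequality \cite{carbery-wright}, $\PP(|g(G)-t|\le\eta)\le C_d\eta^{1/d}$ for all $t$ and $\eta>0$ if $\delta\le1/2$. Smoothing indicators at scale $\eta$ and optimizing, we obtain in case (a) that
\[
\sup_t\big|\PP(f(X)/\sqrt Q\le t)-\PP(g(G)\le t)\big|\le C_d\,\delta^{1/(12d+4)}.
\]

The multipliers allow us to approximate different parts of $f$ jointly. Once this is required, neither the condition $\delta\to0$ nor the size of the coefficients is a matter of choice. In all limit statements, we consider a sequence of polynomials and random vectors with $d$ fixed, and we suppress its index.

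\begin{theorem}\label{thm:iff}
For independent symmetric variables, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\delta\to0$.
\item There are numbers $\sigma>0$ and polynomials $\tilde g(x)=\sum_S\beta_Sx_S$ of the form \eqref{eq:f}, with $\sum_S\beta_S^2\to1$ and $\tau(\tilde g)\to0$, such that
\[
\EW[\eul^{\mathrm itf_\theta(X)/\sigma}]-\EW[\eul^{\mathrm it\tilde g_\theta(G)}]\to0
\]
for every $t\in\mathbb R$ and every sequence of multipliers.
\end{enumerate}
If (a) holds, one may take $\tilde g=g$. If (b) holds, then $Q/\sigma^2\to1$ in probability and $\sum_S|\beta_S^2-b_S^2|\to0$.
\end{theorem}

\subsection{Proofs}

Write $Y_i:=X_i^2$, let $\FF_I$ be the $\sigma$-field generated by $(Y_i)_{i\in I}$, and let $\EW_i$ denote integration over $X_i$. Set
\begin{gather*}
\nu_S:=a_S^2Y_S/Q,\qquad k_S:=\EW[\nu_S\mid\FF_S],\qquad V_W:=\EW[Q_W/Q\mid\FF_W],\\
k_S^I:=\EW[k_S\mid\FF_I]=\EW[\nu_S\mid\FF_{S\cap I}].
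\end{gather*}
Thus $k_S^I$ interpolates between $k_S^\emptyset=b_S^2$ and $k_S^{[n]}=k_S$. Our first lemma says that $k_S$ is a good substitute for $\nu_S$. It takes the place of a truncation of the monomials.

\begin{lemma}\label{lem:k}
For arbitrary independent variables, we have
\begin{align}
\sum_{S\cap S'\ne\emptyset}\max_{I,I'}\EW[k_S^Ik_{S'}^{I'}]&\le2^d\sum_W\EW[V_W^2]\le4^d\delta,\label{eq:overlap}\\
\sum_S\EW\big[(\sqrt{\nu_S}-\sqrt{k_S})^2\big]&\le2\delta,\label{eq:one}\\
\sum_{S,S'}\EW\big[(\sqrt{\nu_S\nu_{S'}}-\sqrt{k_Sk_{S'}})^2\big]&\le C_d\delta.\label{eq:two}
\end{align}
\end{lemma}

\begin{proof}
If $S\cap S'=W$ and $W':=W\cap I\cap I'$, conditional independence given $\FF_{W'}$ yields $\EW[k_S^Ik_{S'}^{I'}]=\EW[k_S^{W'}k_{S'}^{W'}]$. Hence, the pairs with intersection $W$ contribute at most
\[
\sum_{W'\subseteq W}\EW\Big[\Big(\sum_{S\supseteq W}k_S^{W'}\Big)^2\Big]=\sum_{W'\subseteq W}\EW\big[\EW[V_W\mid\FF_{W'}]^2\big]\le2^d\EW[V_W^2].
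\]
As $\sum_WQ_W^2\le\sum_iQ_i\sum_{W\ni i}Q_W\le2^d\sum_iQ_i^2$, Jensen's inequality completes the proof of \eqref{eq:overlap}.

Let a superscript $(j)$ indicate that $Y_j$ has been replaced by an independent copy. If $j\notin S$ and $\nu_S>\nu_S^{(j)}$, then $0<Q<Q^{(j)}\le Q+Q_j^{(j)}$, so that
\[
\sqrt{\nu_S}-\sqrt{\nu_S^{(j)}}=\sqrt{\nu_S}\Big(1-\sqrt{Q/Q^{(j)}}\Big)\le\sqrt{\nu_S}\,Q_j^{(j)}/Q^{(j)}.
\]
We apply the Efron--Stein inequality $\Var(Z)\le\sum_j\EW[(Z-Z^{(j)})_+^2]$, cf.\ \cite[Theorem 3.1]{blm}, conditionally on $\FF_S$. Since $\sum_S\nu_S\le1$, this gives
\[
\sum_S\EW[\Var(\sqrt{\nu_S}\mid\FF_S)]\le\delta.
\]
Any $Z\ge0$ satisfies $\EW[(Z-\lVert Z\rVert_{L^2})^2]=2\lVert Z\rVert_{L^2}(\lVert Z\rVert_{L^2}-\EW[Z])\le2\Var(Z)$, and \eqref{eq:one} follows.

Finally, consider the Euclidean vectors $x:=(\sqrt{k_S})_S$ and $y:=(\sqrt{\nu_S})_S$, and let $K:=|x|^2$. Then $|y|\le1$, $\EW[K]\le1$, and $\Var(K)\le4^d\delta$ by \eqref{eq:overlap}. Distinguishing $K\le2$ and $K>2$, we get
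\[
|x\otimes x-y\otimes y|^2\le(|x|+|y|)^2|x-y|^2\le6|x-y|^2+64(K-\EW[K])^2,
\]
which proves \eqref{eq:two}.
\end{proof}

By the Cauchy--Schwarz inequality and \eqref{eq:overlap}, for any sets $I_1,\ldots,I_n$,
\begin{equation}\label{eq:third}
\sum_i\EW\Big[\Big(\sum_{S\ni i}k_S^{I_i}\Big)^{3/2}\Big]\le(d\cdot d4^d\delta)^{1/2}=C_d\sqrt\delta.
\end{equation}
This will control the third order terms in a Lindeberg-type argument. The difficulty is that the second order terms do not match, because monomials sharing a variable may depend on it in very different ways. The key observation is that a product $\nu_S\nu_{S'}$ changes only by a deterministic factor if indices are exchanged between $S$ and $S'$.

To make use of it, consider pairwise disjoint sets $A,B,U,U'$ with $U,U'\ne\emptyset$. We abbreviate unions by juxtaposition and assume that $AU$, $BU$, $AU'$, $BU'$ have at most $d$ elements. Set
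\begin{gather*}
u:=\sqrt{k_{AU}k_{BU'}},\qquad u':=\sqrt{k_{AU'}k_{BU}},\\
\Delta(A,B,U,U'):=\lVert u\rVert_{L^2}\lVert u'\rVert_{L^2}-\EW[uu'].
\end{gather*}

\begin{lemma}\label{lem:exchange}
The sum of $\Delta(A,B,U,U')$ over all these quadruples is at most $C_d\sqrt\delta$.
\end{lemma}

\begin{proof}
Define $\tilde u,\tilde u'$ like $u,u'$ with $\nu$ in place of $k$. Both are non-negative deterministic multiples of $|X_{ABUU'}|\ind_{\{Q>0\}}/Q$, so that $\lVert\tilde u\rVert_{L^2}\lVert\tilde u'\rVert_{L^2}=\EW[\tilde u\tilde u']$. Consequently,
\[
\Delta(A,B,U,U')\le2\lVert u-\tilde u\rVert_{L^2}\lVert u'\rVert_{L^2}+2\lVert\tilde u\rVert_{L^2}\lVert u'-\tilde u'\rVert_{L^2}.
\]
Each pair of sets equals $(AU,BU')$ for at most $4^d$ quadruples, and likewise for $(AU',BU)$. Hence, the sums of $\lVert u'\rVert_{L^2}^2=b_{AU'}^2b_{BU}^2$ and of $\lVert\tilde u\rVert_{L^2}^2$ are at most $4^d$. By \eqref{eq:two}, the sums of $\lVert u-\tilde u\rVert_{L^2}^2$ and of $\lVert u'-\tilde u'\rVert_{L^2}^2$ are at most $C_d\delta$. Now use the Cauchy--Schwarz inequality.
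\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (a)]
Absorbing signs into $\theta$, assume $a_S\ge0$. Let $\varepsilon_1,\ldots,\varepsilon_n$ be independent Rademacher variables, independent of $X$, and set
\[
F^J:=\sum_S\theta_S\sqrt{k_S^J}\,\varepsilon_S,\qquad J\subseteq[n].
\]
By symmetry, $f_\theta(X)/\sqrt Q$ has the law of $\sum_S\theta_S\sqrt{\nu_S}\,\varepsilon_S$, whose $L^2$ distance from $F^{[n]}$ is at most $\sqrt{2\delta}$ by \eqref{eq:one}. At the other end, $F^\emptyset=g_\theta(\varepsilon)$. The replacement argument of \cite{moo} gives $\zeta(g_\theta(\varepsilon),g_\theta(G))\le C_d\sum_i(\sum_{S\ni i}b_S^2)^{3/2}$, which is at most $C_d\sqrt\delta$ by \eqref{eq:third}.

To compare $F^{[n]}$ and $F^\emptyset$, we reveal the variables in random order, a device used for sums in \cite{deng-zhang}. Fix a test function $\varphi$ and let $\Psi(J):=\EW[\varphi(F^J)]$. If $J_t$ contains each index independently with probability $t$, then
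\[
\frac{\dif}{\dif t}\EW[\Psi(J_t)]=\EW\Big[\sum_i\big(\Psi(J_t\cup i)-\Psi(J_t\setminus i)\big)\Big].
\]
It therefore suffices to prove that for every fixed $J$,
\begin{equation}\label{eq:goal}
\Big|\sum_i\big(\Psi(J\cup i)-\Psi(J\setminus i)\big)\Big|\le C_d\delta^{1/4}.
\end{equation}

Write $F^{J\cup i}=R_i+\varepsilon_iD_i^+$ and $F^{J\setminus i}=R_i+\varepsilon_iD_i^-$, where $R_i$ collects the terms with $i\notin S$. Note that $R_i$ depends neither on $Y_i$ nor on $\varepsilon_i$. Bonami's inequality, applied conditionally on $X$, and \eqref{eq:third} show that
\begin{equation}\label{eq:D}
\sum_i\EW\big[|D_i^+|^3+|D_i^-|^3\big]\le C_d\sqrt\delta.
\end{equation}
We expand $\varphi$ at $R_i$. The linear terms have mean zero, so up to an error $C_d\sqrt\delta$, the sum in \eqref{eq:goal} equals
\[
-\frac12\sum_i\EW[\varphi''(R_i)Z_i],\qquad Z_i:=(D_i^-)^2-\EW_i[(D_i^+)^2].
\]
Since $|F^J-R_i|\le|D_i^+|+|D_i^-|$, H\"older's inequality and \eqref{eq:D} allow us to replace $\varphi''(R_i)$ by $\varphi''(F^J)$ with another error $C_d\sqrt\delta$. As $\delta\le d+1$, \eqref{eq:goal} will follow from
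\begin{equation}\label{eq:Z}
\EW[Z^2]\le C_d\sqrt\delta,\qquad Z:=\sum_iZ_i.
\end{equation}

We have $Z=\sum_i\sum_{S,S'\ni i}\theta_S\theta_{S'}\Gamma_i(S,S')\varepsilon_{S\triangle S'}$ with
\[
\Gamma_i(S,S'):=\sqrt{k_S^{J\setminus i}k_{S'}^{J\setminus i}}-\EW_i\sqrt{k_S^{J\cup i}k_{S'}^{J\cup i}}.
\]
Since $\EW_i[k_S^{J\cup i}]=k_S^{J\setminus i}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Gamma}
0\le\Gamma_i(S,S')\le\sqrt{k_S^{J\setminus i}k_{S'}^{J\setminus i}}.
\end{equation}
Write $S=AU$ and $S'=BU$ with $A,B,U$ pairwise disjoint. A given set $S\triangle S'$ can be split into $A$ and $B$ in at most $4^d$ ways. By orthogonality of the products of signs,
\begin{equation}\label{eq:expand}
\EW[Z^2]\le4^d\sum_{A,B}\sum_{U,U'}\sum_{i\in U,\,j\in U'}\EW[\Gamma_i(AU,BU)\Gamma_j(AU',BU')],
\end{equation}
where $A\cap B=\emptyset$ and both $U$ and $U'$ are disjoint from $A\cup B$.

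If $U\cap U'\ne\emptyset$, we use \eqref{eq:Gamma} twice to bound the product by
\[
\tfrac12\big(k_{AU}^{J\setminus i}k_{BU'}^{J\setminus j}+k_{BU}^{J\setminus i}k_{AU'}^{J\setminus j}\big).
\]
Only intersecting pairs of sets occur here, each at most $C_d$ times. By \eqref{eq:overlap}, these terms contribute at most $C_d\delta$ to \eqref{eq:expand}.

If $U\cap U'=\emptyset$, take $u,u'$ as in Lemma \ref{lem:exchange}. By independence,
\[
\mathcal H(I):=\EW\sqrt{k_{AU}^Ik_{BU}^Ik_{AU'}^Ik_{BU'}^I}=\EW\sqrt{\EW[u^2\mid\FF_I]\,\EW[(u')^2\mid\FF_I]},
\]
and this is non-increasing in $I$ by the conditional Cauchy--Schwarz inequality. Choose $I:=J\setminus\{i,j\}$. As $j\notin ABU$ and $i\notin ABU'$, applying the upper bound in \eqref{eq:Gamma} to $\Gamma_j$ only yields
\begin{align*}
\EW[\Gamma_i(AU,BU)\Gamma_j(AU',BU')]&\le\mathcal H(I)-\mathcal H(I\cup i)\\
&\le\mathcal H(\emptyset)-\mathcal H([n])=\Delta(A,B,U,U').
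\end{align*}
By Lemma \ref{lem:exchange}, these terms contribute at most $C_d\sqrt\delta$. This proves \eqref{eq:Z}.
\end{proof}

For centered variables, we need a standard square function estimate. Let $\pi_S:=\prod_{i\in S}(\mathrm{Id}-\EW_i)$. If $r\ge1$ and each $h_S\in L^r$ is a function of $(X_i)_{i\in S}$, then
\begin{equation}\label{eq:square}
\Big\lVert\sum_S\pi_Sh_S\Big\rVert_{L^r}\le C_{d,r}\Big\lVert\Big(\sum_Sh_S^2\Big)^{1/2}\Big\rVert_{L^r}.
\end{equation}
To see this, treat each cardinality of $S$ separately and decouple by \cite[Theorem 3.1.1]{delapena-gine}. In each of the independent samples, symmetrization replaces the centering by random signs at the cost of a factor $2$. Bonami's inequality then gives \eqref{eq:square} with decoupled kernels on the right. It remains to apply the reverse decoupling inequality from the same theorem to the symmetric kernels $|h_S|e_S$, where $(e_S)$ is an orthonormal basis.

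\begin{proof}[Proof of Theorem \ref{thm:main} (b)]
Let $\kappa:=\EW|\sqrt Q/\sigma-1|$ and $h_S:=\theta_S\sgn(a_SX_S)\sqrt{k_S}$. By \eqref{eq:one} and the triangle inequality,
\[
\EW\Big[\Big(\sum_S(\theta_Sa_SX_S/\sigma-h_S)^2\Big)^{1/2}\Big]\le\kappa+\sqrt{2\delta}.
\]
Set $T_i:=\sum_S\varepsilon_{S\cap[i]}\pi_Sh_S$ for $0\le i\le n$, and $\varepsilon X:=(\varepsilon_iX_i)_i$. As $\pi_SX_S=X_S$, \eqref{eq:square} yields
\[
\lVert f_\theta(X)/\sigma-T_0\rVert_{L^1}+\lVert f_\theta(\varepsilon X)/\sigma-T_n\rVert_{L^1}\le C_d(\kappa+\sqrt\delta).
\]
Next, $T_{i-1}=R_i+D_i$ and $T_i=R_i+\varepsilon_iD_i$, where $R_i$ does not depend on $(X_i,\varepsilon_i)$, $D_i$ does not depend on $\varepsilon_i$, and $\EW_i[D_i]=0$. The expected Taylor expansions of $\varphi(T_{i-1})$ and $\varphi(T_i)$ at $R_i$ thus agree up to second order. Using \eqref{eq:square} conditionally on the signs and then \eqref{eq:third}, we obtain $\zeta(T_0,T_n)\le\sum_i\EW[|D_i|^3]\le C_d\sqrt\delta$. Finally, conditioning on $X$ shows that $f_\theta(\varepsilon X)/\sigma$ and $f_\theta(\varepsilon X)/\sqrt Q$ have $L^1$ distance at most $\kappa$. Part (a) applies to $\varepsilon X$, with the same $g$ and $\delta$.
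\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Since $Q-Q_i$ does not depend on $X_i$, the Efron--Stein inequality gives, for any $\sigma>0$,
\begin{equation}\label{eq:conc}
\Var\Big(\frac Q{\sigma^2+Q}\Big)\le\sum_i\EW\Big[\Big(\frac{Q_i}{\sigma^2+Q}\Big)^2\Big]\le\delta.
\end{equation}
If $\delta\to0$, we can eventually choose $\sigma$ with $\EW[Q/(\sigma^2+Q)]=1/2$. Then $Q/\sigma^2\to1$ in probability, and (b) with $\tilde g=g$ follows from Theorem \ref{thm:main} (a).

Conversely, assume (b). We claim that for every sequence of deterministic families $w_S\in[0,1]$,
\begin{equation}\label{eq:lln}
\sum_Sw_S\big(a_S^2Y_S/\sigma^2-\beta_S^2\big)\to0\quad\text{in probability}.
\end{equation}
Set $s^2:=\sum_Sw_S\beta_S^2$ and
\[
\Pi(t):=\prod_S\cos(t\sqrt{w_S}a_SX_S/\sigma),\qquad\tilde\Pi(t):=\prod_S\cos(t\sqrt{w_S}\beta_SG_S).
\]
As $\tau(\tilde g)\to0$, both $\Var(\sum_Sw_S\beta_S^2G_S^2)$ and $\EW[\sum_S\beta_S^4G_S^4]$ tend to $0$. Thus $\tilde\Pi(t)-\eul^{-s^2t^2/2}\to0$ in probability. The convergence in (b) is uniform in $\theta$, so we may average over random multipliers. Let $\chi_S,\chi_S'$ be independent signs, one pair for each set $S$. Using $\theta_S=\sqrt{w_S}\chi_S$ at frequency $t$ and $\theta_S=\sqrt{w_S}(\chi_S+\chi_S')/2$ at frequency $2t$, we find that the first two moments of $\Pi(t)$ and $\tilde\Pi(t)$ agree asymptotically. Hence $\Pi(t)-\eul^{-s^2t^2/2}\to0$ in $L^2$.

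Realize all variables on one probability space. Every subsequence then has a further subsequence along which $s^2$ has a limit $s_0^2$ and, almost surely, $\Pi(t)\to\eul^{-s_0^2t^2/2}$ for almost all $t$. Given $X$, the Rademacher sums with characteristic function $\Pi$ therefore converge in law to $\mathcal N(0,s_0^2)$. Tight Rademacher sums have bounded fourth moments by the Khintchine and Paley--Zygmund inequalities, so their variances converge to $s_0^2$. This proves \eqref{eq:lln}.

The rest of the argument only uses \eqref{eq:lln}, $\sum_S\beta_S^2\to1$ and $\tau(\tilde g)\to0$. By linearity, \eqref{eq:lln} holds uniformly over $|w_S|\le d$. The choice $w_S=1$ gives $Q/\sigma^2\to1$. The choice $w_S=\sum_{i\in S}\varepsilon_i$ gives
\[
\sum_i\varepsilon_i\Big(Q_i/\sigma^2-\sum_{S\ni i}\beta_S^2\Big)\to0\quad\text{in probability}.
\]
Since $\PP(|\sum_i\varepsilon_ix_i|\ge\max_i|x_i|)\ge1/2$ for all $x\in\mathbb R^n$, it follows that $\max_iQ_i/\sigma^2\to0$ in probability, and hence $\delta\to0$. Finally, we may replace $\sigma^2$ by $Q$ in \eqref{eq:lln} and take expectations. With $w_S=\sgn(b_S^2-\beta_S^2)$, this yields $\sum_S|b_S^2-\beta_S^2|\to0$.
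\end{proof}

\section{Polynomial chaos with infinite variance}

\subsection{Results}

In this section, the $X_i$ are i.i.d.\ with a fixed non-degenerate centered law, and constants may depend on this law and on $d$. Recall that the law belongs to the domain of attraction of the normal law if and only if $\EW[X_1^2\ind_{\{|X_1|\le t\}}]$ is slowly varying. In this class, it suffices to check that the influences of the deterministic polynomial $g$ are small.

\begin{theorem}\label{thm:dan}
Let $X_1$ be centered and in the domain of attraction of the normal law. Consider non-zero polynomials $f$ with $\tau(g)\to0$, and let $\sigma:=\EW[\sqrt Q]$. Then $\delta\to0$, $\EW|\sqrt Q/\sigma-1|\to0$, and
\[
\sup_t\big|\PP(f(X)\le t)-\PP(\sigma g(G)\le t)\big|\to0,\qquad\frac{\lVert f(X)\rVert_{L^p}}{\sigma\lVert g(G)\rVert_{L^p}}\to1
\]
for any $p\in(0,2)$. The condition $\tau(g)\to0$ holds if $n\to\infty$, $\sum_Sa_S^2=1$ and $\tau(f)\le n^{-c}$ for some fixed $c>0$.
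\end{theorem}

In particular, $f(X)/\sqrt Q$ is approximated by $g(G)$. For $f=X_1+\ldots+X_n$, this already forces our assumptions on $X_1$ by \cite{ggm}, so the class of distributions cannot be enlarged.

Write $Y:=X_1^2$ and $\ell(t):=\EW[\min(Y,t)]$. In the situation of Theorem \ref{thm:dan}, $\ell$ is slowly varying, and
\begin{equation}\label{eq:slow}
t\,\PP(Y>t)=o(\ell(t)),\qquad\ell(\lambda t)\le C_\eta\lambda^\eta\ell(t)\quad(\lambda,t\ge1,\ \eta>0),
\end{equation}
cf.\ \cite[Theorems 1.5.6 and 8.3.1]{bgt}. We begin with a moment comparison, proved by the hypercontraction method of Krakowiak and Szulga \cite{krakowiak-szulga}.

\begin{lemma}\label{lem:hyper}
If $X_1$ is as in Theorem \ref{thm:dan} and $r\in(1/2,1)$, then $\lVert Q\rVert_{L^r}\le C_r\lVert Q\rVert_{L^{1/2}}$ for all $f$.
\end{lemma}

\begin{proof}
We first find $\rho\in(0,1)$ such that $\lVert1+\rho Y/t\rVert_{L^r}\le\lVert1+Y/t\rVert_{L^{1/2}}$ for all $t>0$. For $x\ge0$, we have
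\[
(1+x)^r\le1+2\sum_{j\ge0}2^{-j(1-r)}\min(x,2^j),\qquad(1+x)^{1/2}\ge1+\tfrac13\min(x,1).
\]
If $t\ge1$ and $\rho$ is small, \eqref{eq:slow} therefore gives
\[
\EW[(1+\rho Y/t)^r]\le1+C_r\sqrt\rho\,\ell(t)/t\le\EW[(1+Y/t)^{1/2}],
\]
which suffices as $1/r\le2$. If $t\le1$ and $\rho$ is small, then
\[
\EW[(1+\rho Y/t)^r]\le1+(\rho/t)^r\EW[Y^r]\le(1+\lVert Y\rVert_{L^{1/2}}/t)^r\le\lVert1+Y/t\rVert_{L^{1/2}}^r
\]
by the reverse Minkowski inequality. Homogeneity and continuity now give $\lVert x+\rho yY\rVert_{L^r}\le\lVert x+yY\rVert_{L^{1/2}}$ for all $x,y\ge0$. Regard $Q$ as a multilinear function of $Y_1,\ldots,Y_n$. Induction on $n$, with Minkowski's integral inequality to exchange the two norms, shows that
\[
\rho^d\lVert Q\rVert_{L^r}\le\lVert Q(\rho Y_1,\ldots,\rho Y_n)\rVert_{L^r}\le\lVert Q\rVert_{L^{1/2}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dan}]
We first show that $\sum_W\EW[V_W^2]\to0$. There is a function $\omega$ with $\omega(R)\to0$ as $R\to\infty$ such that
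\[
\EW\Big[\Big(\frac Y{Y+t}\Big)^2\ind_{\{Y>R\}}\Big]\le\omega(R)\,\EW\Big[\frac Y{Y+t}\Big]\quad\text{for all }t\ge0.
\]
Indeed, for large $t$ use $\EW[\min(Y,t)^2]=o(t\ell(t))$, which follows from \eqref{eq:slow}, and for bounded $t$ use $\PP(Y>R)\to0$. Given the other variables, $Q_j/Q$ either vanishes or has the form $Y_j/(Y_j+t)$. Hence, as in the proof of \eqref{eq:overlap},
\[
\sum_W\EW\big[V_W^2\ind_{\{\max_{j\in W}Y_j>R\}}\big]\le2^d\sum_j\EW\big[(Q_j/Q)^2\ind_{\{Y_j>R\}}\big]\le d2^d\omega(R).
\]
To treat the complementary event, fix $y_0>0$ with $\PP(Y\ge y_0)>0$, and let $R\ge y_0$. For $j\in W$, the ratio $Q_W/Q$ is a non-negative, non-decreasing and concave function of $Y_j$. Thus any value of $V_W$ on $[0,R]^W$ is at most $(R/y_0)^d$ times any of its values on $[y_0,\infty)^W$. It follows that $V_W\le C_R\EW[V_W]\le C_R\tau(g)$ on $[0,R]^W$. As $\sum_W\EW[V_W]\le2^d$, we arrive at
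\[
\sum_W\EW[V_W^2]\le2^dC_R\tau(g)+d2^d\omega(R).
\]
Since $R$ is arbitrary, the left-hand side tends to $0$. By the first inequality in \eqref{eq:overlap}, the sums $K_i:=\sum_{S\ni i}k_S$ therefore satisfy $\max_iK_i\to0$ in probability.

To pass from $K_i$ to $Q_i$, let $\mathbf Y'$ be an independent copy of $\mathbf Y:=(Y_i)_i$, and set
\[
M:=\EW\big[\sqrt{Q(\mathbf Y+\mathbf Y')}\bigm|\mathbf Y\big].
\]
Monotonicity of $Q$ and Jensen's inequality give $k_S\ge a_S^2Y_S/M^2$, so $Q_i\le M^2K_i$. Moreover, $\EW[M]\le2^d\sigma$. To see this, let each $\hat Y_i$ equal $Y_i$ or $Y_i'$ according to an independent fair coin. Then $Q(\hat{\mathbf Y})\le Q(\mathbf Y+\mathbf Y')$, and by multilinearity,
\[
\EW\Big[\sqrt{Q(\hat{\mathbf Y})}\Bigm|\mathbf Y,\mathbf Y'\Big]\ge\frac{Q((\mathbf Y+\mathbf Y')/2)}{\sqrt{Q(\mathbf Y+\mathbf Y')}}\ge2^{-d}\sqrt{Q(\mathbf Y+\mathbf Y')}.
\]
Consequently, $\max_iQ_i/\sigma^2\to0$ in probability, and the variance in \eqref{eq:conc} tends to $0$. The variables $\sqrt Q/\sigma$ have mean $1$ and are uniformly integrable by Lemma \ref{lem:hyper}. All their subsequential limits in law are constant, so $\sqrt Q/\sigma\to1$ in $L^1$, and $\delta\to0$.

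The approximation of the distribution functions now follows from Theorem \ref{thm:main} (b) and the Carbery--Wright inequality. By \eqref{eq:square} and Lemma \ref{lem:hyper}, $f(X)/\sigma$ is bounded in $L^p$ for each $p<2$. Each $L^p$ norm of $g(G)$ is bounded and bounded away from $0$. Uniform integrability thus yields the claim about the norms.

Finally, let $\sum_Sa_S^2=1$ and $\tau(f)\le n^{-c}$. For $r<1$ close to $1$,
\[
\max_i\EW[Q_i^r]\le C_r\max_i\sum_{S\ni i}|a_S|^{2r}\le C_rn^{d(1-r)-cr}\to0.
\]
On the other hand, $Q\ge\sum_Sa_S^2\prod_{i\in S}\min(Y_i,1)$. This sum has mean at least some constant $2c_0>0$ and variance at most $d\tau(f)$. Hence $\tau(g)\le\PP(Q<c_0)+c_0^{-r}\max_i\EW[Q_i^r]\to0$.
\end{proof}

We next compute $g$ under an asymptotically exact version of the moment condition of \cite{buterus-sambale} with $\alpha=2$, namely
\begin{equation}\label{eq:growth}
\EW[|X_1|^p]\sim\Big(\frac2{2-p}\Big)^\gamma\quad\text{as }p\uparrow2
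\end{equation}
for some $\gamma>0$. The Pareto variables from the introduction satisfy this with $\gamma=1$. Normalize $f$ by $\sum_Sa_S^2=1$, and restrict all sums to the sets $S$ with $a_S\ne0$ and to their non-empty subsets. Define
\[
\mu_T:=\sum_{S\supseteq T}a_S^2,\qquad H_T:=\log(1/\mu_T),
\]
and associate to each monomial the polytope and the weight
\begin{gather*}
P_S:=\Big\{s\in[0,\infty)^S\colon\sum_{i\in T}s_i\le H_T\text{ for all }\emptyset\ne T\subseteq S\Big\},\\
v_S:=\int_{P_S}\prod_{i\in S}\frac{s_i^{\gamma-1}}{\Gamma(\gamma)}\,\dif s.
\end{gather*}
For $\gamma=1$, $v_S$ is the volume of $P_S$.

\begin{theorem}\label{thm:polytope}
Let $X_1$ be centered and satisfy \eqref{eq:growth}. Assume that $\sum_Sa_S^2=1$, $n\to\infty$ and
\begin{equation}\label{eq:infl}
\frac{\log(1/\tau(f))}{\log\log n}\to\infty.
\end{equation}
Then the polynomial $f^*(x):=\sum_Sa_S\sqrt{v_S}\,x_S$ satisfies
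\[
\sup_t\big|\PP(f(X)\le t)-\PP(f^*(G)\le t)\big|\to0,\qquad\frac{\lVert f(X)\rVert_{L^p}}{\lVert f^*(G)\rVert_{L^p}}\to1
\]
for any $p\in(0,2)$.
\end{theorem}

\begin{proof}
Let $H:=\log(1/\tau(f))$, so that $H_T\ge H\to\infty$ for all $T$. Put $\xi_i:=\log\max(Y_i,1)$ and $\xi^S:=(\xi_i)_{i\in S}$. Define measures on $[0,\infty)$ by
\[
m[0,s]:=\EW[Y_1\ind_{\{\xi_1\le s\}}],\qquad m_0[0,s]:=s^\gamma/\Gamma(\gamma+1).
\]
By \eqref{eq:growth}, $\int\eul^{-\lambda s}\,m(\dif s)\sim\lambda^{-\gamma}$ as $\lambda\downarrow0$. Karamata's Tauberian theorem \cite[Theorem 1.7.1]{bgt} gives $m[0,s]\sim m_0[0,s]$. In particular, $X_1$ is attracted to the normal law.

We need two preliminary estimates. First, for fixed $\lambda>0$ and uniformly in $S$,
\begin{equation}\label{eq:vol}
\EW[Y_S\ind_{\{\xi^S\in\lambda P_S\}}]=m^{\otimes S}(\lambda P_S)=(1+o(1))\lambda^{\gamma|S|}v_S.
\end{equation}
Indeed, for any $\eta\in(0,1)$ there is $s_0$ with $(1-\eta)m_0[0,s-s_0]\le m[0,s]\le(1+\eta)m_0[0,s+s_0]$ for all $s\ge0$. The set $\lambda P_S$ is stable under decreasing coordinates, so we may apply these bounds one coordinate at a time. The shifts change each constraint by at most $ds_0\le(ds_0/H)H_T$. Thus $m^{\otimes S}(\lambda P_S)$ lies between the two numbers
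\[
(1\pm\eta)^dm_0^{\otimes S}\big((\lambda\pm ds_0/H)P_S\big)=(1\pm\eta)^d(\lambda\pm ds_0/H)^{\gamma|S|}v_S,
\]
which proves \eqref{eq:vol}. Second, uniformly in $W$,
\begin{equation}\label{eq:entropy}
\sum_{S\supseteq W}a_S^2H_S^{\gamma d}\le C\mu_W(H_W+\log n)^{\gamma d}\le\mu_W^{1-o(1)}.
\end{equation}
For the first inequality, let $x_S:=a_S^2/\mu_W$ and use $H_S\le H_W+\log(1/x_S)$. There are at most $n^d$ sets $S$, so those with $x_S<n^{-2d}$ contribute $O(1)$ to $\sum_{S\supseteq W}x_S\log^{\gamma d}(1/x_S)$, and the others contribute $O(\log^{\gamma d}n)$. The second inequality follows from \eqref{eq:infl}.

Now set $\tilde\sigma^2:=\sum_Sa_S^2v_S$ and $\tilde g:=f^*/\tilde\sigma$, with coefficients $\beta_S$. Since $[0,H/d]^S\subseteq P_S\subseteq[0,H_S]^S$, we eventually have $\tilde\sigma\ge1$, and \eqref{eq:entropy} gives $\tau(\tilde g)\to0$. We shall verify \eqref{eq:lln} with $\tilde\sigma$ in place of $\sigma$.

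Fix $\eta\in(0,1)$, and choose $r<1$ with $r(1+\eta)>1$. As $\EW[\eul^{r\xi_1}]<\infty$ and $\sum_T\mu_T\le2^d$, Markov's inequality yields
\[
\PP\big(\xi^S\notin(1+\eta)P_S\text{ for some }S\big)\le C_r\sum_T\mu_T^{r(1+\eta)}\le C_r2^d\tau(f)^{r(1+\eta)-1}\to0.
\]
By \eqref{eq:vol}, the terms with $\xi^S\in(1+\eta)P_S\setminus(1-\eta)P_S$ contribute at most $C\eta+o(1)$ to $Q/\tilde\sigma^2$ in expectation. We are left with
\[
\tilde k_S:=\tilde\sigma^{-2}a_S^2Y_S\ind_{\{\xi^S\in(1-\eta)P_S\}},
\]
for which $\sum_S|\EW[\tilde k_S]-\beta_S^2|\le C\eta+o(1)$, again by \eqref{eq:vol}. If $\tilde k_S\ne0$ and $W\subseteq S$, then $Y_W\le\mu_W^{\eta-1}$ and $\xi_i\le H_S$ for all $i\in S$. Hence, by \eqref{eq:entropy},
\[
\tilde V_W:=\sum_{S\supseteq W}\EW[\tilde k_S\mid\FF_W]\le C\mu_W^{\eta-1}\sum_{S\supseteq W}a_S^2H_S^{\gamma d}\le C\tau(f)^{\eta/2}
\]
eventually. For $w_S\in[0,1]$, grouping pairs of sets by their intersection gives
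\[
\Var\Big(\sum_Sw_S\tilde k_S\Big)\le\sum_W\EW[\tilde V_W^2]\le C\tau(f)^{\eta/2}2^d\sum_S\EW[\tilde k_S]\to0.
\]
As $\eta$ is arbitrary, \eqref{eq:lln} follows.

By the last part of the proof of Theorem \ref{thm:iff}, we have $\delta\to0$, $Q/\tilde\sigma^2\to1$ in probability and $\sum_S|b_S^2-\beta_S^2|\to0$. In particular, Theorem \ref{thm:dan} applies, and $\EW[\sqrt Q]\sim\tilde\sigma$. Since $b_S$ and $\beta_S$ have the same sign, $\lVert g(G)-\tilde g(G)\rVert_{L^2}\to0$. Using the Carbery--Wright inequality once more, we may therefore replace $\sigma g$ by $f^*$ in Theorem \ref{thm:dan}.
\end{proof}

\subsection{Examples}

Let $X_1$ be centered and satisfy \eqref{eq:growth} with $\gamma=1$. Consider first the polynomial \eqref{eq:example}, normalized as above. Here $H_{\{i\}}=\log n+O(1)$ for each variable. For the monomials of the first sum, $H_S=\log n+O(1)$, and $P_S/\log n$ tends to a triangle of area $1/2$. For those of the second sum, $H_S=2\log n+O(1)$, and $P_S/\log n$ tends to the unit square. This gives the limit $G_0/\sqrt2+G_1G_2$ announced in the introduction.

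Next, take a $D$-regular graph on $n$ vertices with edge set $E$, where $D=n^{\lambda+o(1)}$ for some $\lambda\in[0,1]$ and $1\le D=o(n)$. For the sum over the edges, the limiting polygon is $\{s\in[0,1]^2\colon s_1+s_2\le1+\lambda\}$. The Gaussian quadratic form is asymptotically normal, as the adjacency matrix has operator norm $D$ and Hilbert--Schmidt norm $\sqrt{nD}$. Hence,
\[
\frac1{\sqrt{|E|}\,\log n}\sum_{\{i,j\}\in E}X_iX_j\to\mathcal N\Big(0,\,1-\frac{(1-\lambda)^2}2\Big)\quad\text{in law}.
\]

For an example of higher order, let $d\ge3$, let $n$ be prime, and let $\mathcal A$ be the family of subsets of $\mathbb Z/n\mathbb Z$ which are $d$-term arithmetic progressions. Then $H_{\{i\}}=\log n+O(1)$, while $H_T=2\log n+O(1)$ for $|T|\ge2$. The limiting polytope $\{s\in[0,1]^d\colon\sum_is_i\le2\}$ has volume $(2^d-d)/d!$. Every matrix obtained by splitting the indices of the normalized coefficient tensor into two non-empty groups has operator norm $O(n^{-1/2})$ by Schur's test. The Gaussian chaos is thus asymptotically normal by the contraction criterion of \cite{nualart-peccati}, and
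\[
\frac1{\sqrt{|\mathcal A|}\,(\log n)^{d/2}}\sum_{S\in\mathcal A}X_S\to\mathcal N\Big(0,\,\frac{2^d-d}{d!}\Big)\quad\text{in law}.
\]

Finally, it is not enough that the ratio in \eqref{eq:infl} stays bounded away from zero. With independent copies $X_0,X_i,X_j'$ of $X_1$ and $N:=\lceil\log n\rceil$, let
\[
f=\frac1{\sqrt N}\sum_{i=1}^NX_i+\frac{X_0}{N^{1/4}\sqrt n}\sum_{j=1}^nX_j'.
\]
Then $\tau(f)=N^{-1/2}$ and $\sum_Sa_S^2\to1$, but $f/N^{1/4}\to X_0G_1$ in law. This limit has infinite variance, which is impossible for a limit of Gaussian polynomials of bounded degree. The example also shows why the general condition in Theorem \ref{thm:dan} involves $\tau(g)$ rather than $\tau(f)$.

\subsection{Discussion and open questions}

Theorem \ref{thm:dan} makes the theory of Gaussian polynomials available for variables with infinite variance. For instance, if $f$ is homogeneous of degree $d\ge2$ and the assumptions of that theorem hold, the fourth moment theorem \cite{nualart-peccati} shows that $f(X)/\sigma$ is asymptotically standard normal if and only if $\EW[g(G)^4]\to3$. Under the same assumptions but without homogeneity, the closure theorem \cite[Theorem 1.2]{hmp} shows that every limit law of $f(X)/\sigma$ is the law of a polynomial of degree at most $d$ in countably many Gaussian variables.

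We have no reason to believe that the exponent $1/4$ in Theorem \ref{thm:main} is optimal, since in \eqref{eq:expand} we exploit the smallness of only one of the two factors. Moreover, our error bounds are additive. They determine tail probabilities at the scale of the fluctuations, but do not give the Fuk--Nagaev-type bounds for far tails discussed in \cite{buterus-sambale}. We also do not treat monomials containing higher powers of a variable.

For tail index $\alpha<2$, $\delta$ does not tend to zero even for sums, and stable variables should take the place of Gaussian ones. It would be interesting to know whether, for symmetric variables with regularly varying tails and $\tau(g)\to0$, the law of $f(X)/\sqrt Q$ is asymptotically determined by $\alpha$ and the coefficients \eqref{eq:g} alone.

\end{document}
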